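# The Test-Time Price of Autocurriculum: Two Chains of Thought Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaraman et al. (2026a) showed that choosing training prompts with an outcome verifier cuts the number of teacher demonstrations from $\widetilde\Theta(d/\varepsilon)$ to $\widetilde O(d)$, where $d$ is the dimension of the model class and $\varepsilon$ is the target error. Their baseline returns one model, but their autocurriculum returns an ensemble that generates many chains of thought per prompt. How much of the saving is owed to those extra chains? We show that in the worst case all of it is. With the same prompt budget, a learner that returns one model needs $\Omega(d/\varepsilon)$ demonstrations, however it selects them. The threshold is exactly two rollouts per prompt: an average of $2-\eta$ gains nothing, and $2+\eta$ keeps the whole saving. The two rollouts must be compared as complete chains, since voting on answers needs nearly logarithmically many. Merging models token by token falls in between. For long chains, it needs $\exp\big((1+o(1))\sqrt{2\ln d\,\ln(1/\varepsilon)}\big)$ demonstrations over a wide range of $d$, and that many suffice.

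## 1 Introduction

A reasoning model has two costs: the demonstrations used to train it, and the chains of thought (CoTs) it generates once deployed. Autocurriculum addresses the first. The AutoTune algorithm of Rajaraman et al. (2026a) uses a verifier to locate its mistakes and requests demonstrations there. It needs exponentially fewer of them, as a function of $1/\varepsilon$, than ordinary fine-tuning.

AutoTune also changes the second cost. It returns $\Theta(\log(1/\varepsilon))$ models, runs each to completion, and takes the plurality of their answers. One might expect this ensemble to be a removable feature of the boosting proof. In passive CoT learning it is: an optimal ensemble can generate one chain by voting on each token, and can then be distilled into one model using unlabeled prompts (Altabaa, Lafferty and Montasser, 2026). This leads to two questions.

> *Can a curriculum train a single model with few demonstrations?*
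> *If not, how much generation at test time does it need?*

### 1.1 Contributions

We answer both questions for deterministic models, the setting of the main theorem of Rajaraman et al.

**Section 3: Combining complete chains.** With $n$ prompts and $q\le n$ demonstrations, the best worst-case error of a single model is $\widetilde\Theta(\min\{d/q,\,dT/n\})$, where $T$ is the chain length. Both terms are attained without a curriculum. The obstruction extends to any predictor averaging $2-\eta$ rollouts and to reinforcement learning. A computational version holds for small finite classes. In the other direction, we train two models whose agreement on an entire chain certifies its answer, which gives $\widetilde O(d)$ demonstrations with $2+\eta$ rollouts. We also determine the tradeoff for predictors that read only final answers.

**Section 4: Token-level votes.** Any number of models can share one chain by voting on each token. We show that no polynomial in $d$, $\log T$ and $\log(1/\varepsilon)$ bounds the demonstrations this requires. We also give a curriculum that improves the passive dependence on $1/\varepsilon$ from linear to subpolynomial. The two bounds have the same leading constant in the exponent.

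| Deployed predictor | Demonstrations |
|---|---|
| One model, or $2-\eta$ rollouts on average | $\widetilde\Theta(d/\varepsilon)$ |
| $k+\eta$ rollouts on average, reading answers only | $\widetilde\Theta(d/\varepsilon^{1/k})$ |
| Token-level vote of any number of models | $\exp\big((1+o(1))\sqrt{2\ln d\,\ln(1/\varepsilon)}\big)$ |
| $2+\eta$ rollouts on average, comparing chains | $\widetilde O(d)$ |

*Table 1. Worst-case cost for binary tokens, $T=\lceil1/\varepsilon\rceil\ge d$, $\widetilde\Theta(d/\varepsilon)$ prompts, and constants $k$ and $\eta\in(0,1)$. The third row is for the range of $d$ in Corollary 9.*

### 1.2 Organization

Section 2 defines the setting. Sections 3 and 4 state the results and explain the arguments. Appendix A credits earlier work, and Appendices B and C contain the proofs.

## 2 Preliminaries

**Basic notation.** The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides factors polylogarithmic in the parameters, including $T$, $|\Sigma|$, $1/\varepsilon$ and $1/\delta$. Throughout, $\varepsilon,\delta\in(0,1/2)$.

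**Language models.** A model is a map $\pi:\Sigma^*\to\Sigma$ over a finite alphabet. Iterating it $T$ times on a prompt $x$ gives the chain $\pi_{1:T}(x)$, whose last token $\pi_T(x)$ is the answer. The class $\Pi$ has Natarajan dimension at most $d$. For binary tokens this is the VC dimension.

**Accuracy and verification.** An *instance* consists of a prompt distribution $\rho$, a verifier accepting exactly one answer per prompt, and a teacher $\pi^\star\in\Pi$ whose answer is accepted $\rho$-almost surely. The *error* of a predictor is the probability that its answer on $x\sim\rho$ is rejected.

**Learning setting.** A learner receives $n$ independent prompts from $\rho$ and may call the verifier during training. A *query* at $x$ returns the demonstration $\pi^\star_{1:T}(x)$. We write NTP, for next-token prediction, for a fixed deterministic rule returning a model of $\Pi$ that reproduces a given list of demonstrations.

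Our lower bounds allow unlimited verifier calls, allow queries at arbitrary prompts, and limit only the expected number of queries. They concern expected error. A guarantee holding with probability $1-\delta$ gives expected error at most $2\varepsilon$ on taking $\delta=\varepsilon$.

**Definition 1 (Decoder).** A decoder is a randomized procedure that accesses the test prompt $x$ only through *rollouts*: it names a model $\pi\in\Pi$ and receives $\pi_{1:T}(x)$. It makes these calls adaptively and then outputs a token. Its *cost* is its expected number of rollouts under $\rho$. It is *answer-only* if it ignores all but the last token of each rollout. A learner has cost at most $\kappa$ if, on every instance, its decoder has cost at most $\kappa$ with probability at least $1/2$.

Single models and random mixtures of models have cost one. AutoTune's plurality is answer-only and has cost $O(\log(1/\varepsilon))$. Access to $x$ must be restricted in some way, since otherwise a decoder could simulate every model internally at no cost.

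**Definition 2 (Token-level vote).** The token-level vote of $\pi^1,\dots,\pi^N\in\Pi$ is the model that outputs their plurality next token on every prefix. Ties go to the first token in a fixed order of $\Sigma$, which is $0$ for binary tokens.

## 3 Decoders: Combining Complete Chains

### 3.1 Prior Work: Learning with and without Curriculum

**Proposition 1 (Joshi et al., 2025; Rajaraman et al., 2026a).** Each statement holds with probability at least $1-\delta$.

1. NTP on demonstrations for $q$ random prompts has error $\widetilde O(d/q)$.
2. Every model whose answers are accepted on $n$ random prompts has error $\widetilde O(dT/n)$.
3. With $\widetilde O(d/\varepsilon)$ prompts and $\widetilde O(d)$ queries, AutoTune returns $O(\log(1/\varepsilon))$ models of $\Pi$ whose plurality answer has error at most $\varepsilon$.

The first method needs many demonstrations, the second needs many prompts, and the third needs many rollouts.

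### 3.2 Main Result: No Gain Below Two Rollouts

**Theorem 2 (One chain gains nothing from a curriculum).** Let $q\ge d$ and $T\ge C\log(2q/d)$. There is a binary class of dimension at most $d$ such that, for every $n$ and $\eta\in(0,1]$, every learner with $n$ prompts, $q$ queries and cost at most $2-\eta$ has expected error at least
$$c\,\eta^2\min\Big\{\frac dq,\ \frac{dT}{n}\Big\}$$
on some instance. The case $\eta=1$ includes all learners that return one model.

So a single model requires $\Omega(d/\varepsilon)$ demonstrations or $\Omega(dT/\varepsilon)$ prompts. In particular, distilling AutoTune's ensemble can take as many prompts as learning with no teacher at all. Appendix B.1 has the proof.

**Proof sketch.** Take $d=1$ and split the prompts into $m$ groups. Each model has a home group, on which it recites a long key. There it is correct only to the extent that its key matches a secret scattered through that group's prompts. Away from home it is always correct.

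Demonstrations are informative only in the teacher's home. The verifier cannot point there, because a student's errors all lie in the student's own home. The learner must spend about $m$ queries finding the teacher's home, or about $mT$ prompts collecting a secret. Otherwise its error is about $1/m$. Random masks prevent a decoder from telling, after one rollout, whether the model was at home.

In the reinforcement learning setting of Rajaraman et al., queries are replaced by samples from a reference model, each reported with its probability. The reference gives the teacher's chain probability at least $1/C_{\rm seq}$. Their curriculum reduces the training rollouts from $\widetilde O(dC_{\rm seq}/\varepsilon)$ to $\widetilde O(dC_{\rm seq}+d/\varepsilon)$. A single model loses this gain too.

**Corollary 3 (No decoupling for one model).** Let $\varepsilon\le c$ and $T\ge C\log(1/\varepsilon)$. In the worst case, a learner that uses at most $cdT/\varepsilon$ prompts and returns one model of expected error $\varepsilon$ needs $\Omega(dC_{\rm seq}/\varepsilon)$ reference samples.

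For a finite class, exhaustive search finds a good model from $\widetilde O(\log|\Pi|/\varepsilon)$ prompts and no demonstrations. The obstruction then becomes computational.

**Proposition 4 (Small finite classes).** Suppose one-way functions exist, and fix $\alpha>0$. There is a family of classes, with $\varepsilon\to0$ along the family, that has dimension at most $d$, $\log|\Pi|=O(d\varepsilon^{-\alpha})$, and polynomial-time evaluation, verification and NTP. No polynomial-time learner for this family returns one model of expected error $\varepsilon$ using $d/(32\varepsilon)$ queries, with any polynomial number of prompts.

On these classes AutoTune runs in polynomial time with $\widetilde O(d)$ queries. Both statements are proved in Appendix B.2.

### 3.3 Main Result: Two Rollouts Keep the Exponential Saving

**Algorithm idea.** A rejected answer tells us that the chain leading to it is not the teacher's. We train a second model to avoid the rejected chains of the first. It may still answer incorrectly, provided it does so through a different chain. This weaker requirement generalizes from $\widetilde O(d/\varepsilon)$ prompts and uses no demonstrations.

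> **Algorithm 1: Agree**
> 1. Query $\widetilde O(d/\eta)$ random prompts, and let $\pi^1$ be the NTP fit.
> 2. Run $\pi^1$ and the verifier on $\widetilde O(d/\varepsilon)$ fresh prompts.
> 3. Choose $\pi^2\in\Pi$ that reproduces the demonstrations of Step 1 and satisfies $\pi^2_{1:T}(x)\ne\pi^1_{1:T}(x)$ on every prompt rejected in Step 2.
> 4. Train an AutoTune ensemble to error $\varepsilon/2$.
>
> *At test time,* run $\pi^1$ and $\pi^2$. If their chains are identical, return their answer. Otherwise use the ensemble.

**Theorem 5 (Two chains suffice).** For every class $\Pi$ and $\eta\in(0,1)$, Agree uses $\widetilde O(d/\varepsilon+d/\eta)$ prompts and $\widetilde O(d/\eta)$ queries. With probability at least $1-\delta$, its decoder has error at most $\varepsilon$ and cost at most $2+\eta$.

The proof is in Appendix B.3.

### 3.4 Extension to Voting on Answers

Agree compares whole chains. Comparing only answers is much less effective, under any stopping and aggregation rule.

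**Theorem 6 (The tradeoff for answer-only decoders).** Let $k\ge1$ be an integer and $\eta\in(0,1]$.

(a) Let $q\ge d$ and $T\ge Ck^2\log(2kq/d)$. There is a binary class of dimension at most $d$ on which every answer-only learner with $n$ prompts, $q$ queries and cost at most $k+1-\eta$ has worst-case expected error at least
$$\frac{c\,\eta^2}{k^4}\,\min\Big\{\frac dq,\frac{dT}n\Big\}\Big(\frac{d}{17kq}\Big)^{k-1}.$$

(b) For every class, an answer-only decoder of error $\varepsilon$ and cost $k+\eta$ can be learned with probability $1-\delta$ from $\widetilde O(kd/\varepsilon+kd/\eta)$ prompts and
$$\widetilde O\Big(kd\,\big(\eta^{-1}+\min\{\varepsilon^{-1/k},\,T^{1/(k-1)}\}\big)\Big)$$
queries, where $T^{1/0}=\infty$.

Fix $k\ge2$, a cost budget strictly between $k$ and $k+1$, and $\widetilde\Theta(d/\varepsilon)$ prompts. Then the two parts match up to logarithms. In the regime of Table 1, part (a) also shows that $\widetilde O(d)$ demonstrations force cost $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. AutoTune's ensemble size is therefore nearly optimal among predictors that read only answers. The proofs are in Appendices B.1 and B.3.

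## 4 Token-Level Votes: Many Models Sharing One Chain

A token-level vote generates one chain, but it need not belong to $\Pi$, so Theorem 2 does not apply. AutoTune's analysis does not apply either. Models that reach the right answer by different routes can vote their way onto a route that none of them would take.

### 4.1 Main Result: A Superpolynomial Lower Bound

**Theorem 7 (Lower bound for token-level votes).** Let $a\ge2$ and $r\ge1$ be integers, and let $T\ge Cra^{r+1}$. There is a binary class of dimension at most $ar+1$ on which every learner that uses $n$ prompts and at most $a^r/(24r)$ queries, and returns a token-level vote of any size, has worst-case expected error at least
$$c\min\{a^{-r(r+3)/2},\ T/n\}.$$

**Proof sketch.** We build a class closed under voting, so the learner gains nothing by returning a vote. The teacher's key lies at the end of a hidden trail of $a^r$ prompt groups, and each demonstration on the trail reveals the next group. Nested passwords prevent the learner from skipping ahead. Because a chain can recite earlier passwords before testing a later one, the whole trail fits in dimension $ar$. Appendix B.4 gives the construction.

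### 4.2 Main Result: A Matching Curriculum

**Algorithm idea.** We maintain a guessed chain for every training prompt and try to fit the guesses by boosting. Each attempt either succeeds or exposes a wrong guess. To keep wrong guesses rare, we fit one model, use halving to predict where it departs from the teacher, and recurse on that smaller set of prompts.

**Theorem 8 (Upper bound for token-level votes).** For every class $\Pi$ there is a learner that uses $n=\widetilde O(d/\varepsilon)$ prompts and
$$O\Big(D^2\log n\cdot\exp\sqrt{2\ln D\,\ln n}\Big)$$
queries, where $D=\Theta(d\log(nT|\Sigma|)+\log(1/\delta))$. With probability at least $1-\delta$, it returns a token-level vote of $O(\log n)$ models with error at most $\varepsilon$.

**Corollary 9 (The exponent for token-level votes).** Let tokens be binary, $\varepsilon\to0$ and $T=\lceil1/\varepsilon\rceil$. Suppose $\ln\ln(1/\varepsilon)=o(\ln d)$ and $\ln d=o(\ln(1/\varepsilon))$. With the prompt budget of Theorem 8, the worst-case number of queries needed for a token-level vote of expected error $\varepsilon$ is
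$$\exp\Big((1+o(1))\sqrt{2\ln d\,\ln(1/\varepsilon)}\Big).$$

This quantity is both $d^{\omega(1)}$ and $\varepsilon^{-o(1)}$. Appendix B.5 has the algorithm and both proofs.

## 5 Discussion

A verifier finds the prompts on which the student is wrong. These need not be the prompts on which the teacher reveals how to be right. A single model can be stuck for this reason, while two models need only learn to make different mistakes.

**Limitations and open directions.**

*Scope.* The lower bounds are worst-case and use constructed classes. They do not cover a router outside $\Pi$ that reads the prompt, or decoders that branch in the middle of a chain.

*Average cost.* Agree stores an ensemble and occasionally runs it. We have not determined the tradeoff for chain-comparing decoders under a hard cap on rollouts.

*Computation.* Agree fits a model under negative constraints, which goes beyond an NTP oracle. We make no efficiency claim for Theorems 6(b) and 8.

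## Appendix A: Related Work

**Learning from chains of thought.** The framework is due to Joshi et al. (2025), who also showed that a class of small dimension can have end-to-end complexity linear in $T$. Our long keys exploit the same phenomenon. Hanneke, Mehalel and Moran (2026), Li (2026) and Altabaa et al. (2026) remove the dependence on $T$ from passive CoT learning. For binary tokens the last two attain the optimal $O(d/\varepsilon)$ demonstrations. To our knowledge, this passive rate was the best general bound for token-level votes with $\widetilde O(d/\varepsilon)$ prompts.

**Autocurriculum.** Rajaraman et al. (2026a) remark that reproducing the teacher's entire chain takes $\widetilde\Omega(d/\varepsilon)$ queries. That does not imply Theorem 2, where only the answer must be right. Rajaraman et al. (2026b) study queries to intermediate states, and Joshi et al. (2026) use boosting to learn from several teachers.

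**Proper learning and boosting.** The home groups adapt the singleton example for proper equivalence queries (Angluin, 1988). Bousquet et al. (2020) and Hanneke, Livni and Moran (2021) study that obstruction in general. Computational gaps between proper and improper learning go back to Pitt and Valiant (1988), and hidden trails are familiar from local search (Aldous, 1983).

Consulting a further predictor when two disagree is Schapire's (1990) device. Aggarwal et al. (2023) study early stopping of answer votes empirically. Theorem 8 uses halving (Littlestone, 1988), reweighting with nets (Clarkson, 1995), small certificates against a hypothesis (Hegedűs, 1995), and sample compression (Littlestone and Warmuth, 1986).

## Appendix B: Proofs for Main Results

We use three lemmas, proved in Appendix C. Put
$$\gamma(s)=\frac Cs\big(d\log(sT|\Sigma|)+\log(1/\delta)\big).$$

**Lemma 10 (Counting and generalization).** Fix $f:\mathcal X\to\Sigma^T$ and a set $R$ of prompts. As $\pi$ ranges over $\Pi$, each of the families
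$$\{x\in R:\pi_{1:T}(x)\ne f(x)\},\qquad\{x\in R:\pi_{1:T}(x)=f(x)\}$$
induces at most $(sT|\Sigma|^2)^d$ subsets of any $s$ prompts. For either family, with probability $1-\delta$ over $s$ i.i.d. prompts, every member containing none of them has mass at most $\gamma(s)$. For the sets $\{x:\pi_T(x)\text{ is rejected}\}$, this last statement holds with $T\gamma(s)$.

**Lemma 11 (Guessing).** A procedure guesses a uniform element of $[\Delta]$, learning only whether each guess is right, until it succeeds or stops. If it makes $M$ guesses, it succeeds with probability at most $2\mathbb E[M]/\Delta$.

**Test programs.** All our lower bounds use the following binary classes. A parameter $\theta=(\theta_1,\dots,\theta_d)$ is a tuple of finite words over the integers, called *registers*. A *test* asks whether a given word is a prefix of a given register. Each prompt specifies a mask $u\in\{0,1\}^T$ and a *program*. A program is a decision tree of tests, of depth at most $T-2$, with leaves marked *pass* or *fail*.

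The *raw chain* of $\theta$ lists the test outcomes, with $1$ for yes, padded with zeros to length $T-1$. It ends with $0$ for pass or $1$ for fail. The model $\pi_\theta$ generates the raw chain XOR $u$. As a next-token rule, it unmasks the prefix, follows it through the tree, and emits the next masked bit. Prompts are encoded with a common length, and $\pi_\theta$ outputs $0$ on strings of any other form. The verifier accepts $u_T$, so a model is correct exactly when the program passes.

Once a prefix $w$ of a register is established, a program can *read* the next symbol from a range $[A]$ by testing $w1,\dots,wA$. If none of these tests succeeds, the program fails.

**Lemma 12 (Test programs).** Such a class has dimension at most $d$. If all masks are zero and all tuples of words are allowed as parameters, the class is closed under token-level votes.

We also use the Chernoff bound $\Pr(X\ge t)\le2^{-t}$ for a binomial $X$ and $t\ge6\mathbb EX$. Each statistical lower bound averages over a random instance, and so holds for some fixed instance.

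### B.1 Lower Bounds for Decoders: Proof of Theorems 2 and 6(a)

We prove the bound of Theorem 6(a), allowing an arbitrary decoder when $k=1$. That case is Theorem 2. Set
$$m=\Big\lceil\frac{16kq}d\Big\rceil,\quad B=\Big\lfloor\frac T{4k}\Big\rfloor,\quad\sigma=\frac\eta{2k+2},\quad\lambda=\min\Big\{\sigma,\frac{dmB}{24k^2n}\Big\}.$$

**The class.** Register $\ell\in[d]$ holds a home $G_\ell\in[m]$ followed by a key $z_\ell\in[2k]^B$. A *blank* prompt consists of a mask, and its program passes at once. A *hard* prompt consists of a mask and a tuple
$$\xi=(\ell,i,g_{1:k},b_{1:k})\in[d]\times[B]\times[m]^k\times[2k]^k.$$
We say that it belongs to block $\ell$. Its program tests $G_\ell=g_t$ for $t=1,\dots,k$, and passes if there is no match. At the first match $t$, it reads $z_\ell$ and passes exactly when $z_{\ell,i}=b_t$. This takes at most $k+2kB\le T-2$ tests, and Lemma 12 bounds the dimension.

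**The instance.** Draw independent uniform secrets $Z_{\ell,g}\in[2k]^B$ and homes $G^\star_\ell\in[m]$. The teacher has registers $(G_\ell^\star,Z_{\ell,G^\star_\ell})$. Under $\rho$ the mask is uniform, and the prompt is hard with probability $\lambda$. In a hard prompt, $\ell,i,g_1,\dots,g_k$ are independent and uniform, and $b_t=Z_{\ell,g_t,i}$. The teacher passes on the whole support.

**The error of a fixed decoder.** For a decoder $F$, a seed $\omega$ and a mask $u$, the *blank run* is the execution in which every rollout returns $u$. Call it *short* if it ends within $k$ rollouts. Let $S^+$ and $S^-$ be the sets of pairs $(\omega,u)$ whose blank run is short and outputs $u_T$ and $1-u_T$, respectively. Their probabilities $p^+,p^-$ depend only on $F$.

If $F$ has cost at most $k+1-\eta$, Markov's inequality shows that it ends within $k$ rollouts with probability at least $2\sigma$. Hard prompts have mass at most $\sigma$, so $p^++p^-\ge\sigma$. This inequality therefore holds with probability at least $1/2$ over training.

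For $(\omega,u)\in S^+$, let $\theta^1,\dots,\theta^k$ be the models called in the blank run, padded by repetition. If there are no calls, use a fixed model. Write $(G^t_\ell,z^t_\ell)$ for their registers. Let $\psi_\ell$ be the fraction of $i\in[B]$ such that
$$z^t_{\ell,i}\ne Z_{\ell,G^t_\ell,i}\quad\text{for all }t\in[k].\tag{1}$$

The first model $\theta^1$ depends only on $\omega$. Draw $\xi$ independently, let $w$ be the raw chain of $\theta^1$ on $\xi$, and give the hard prompt the mask $u\oplus w$. Since $u$ is uniform, this prompt has the correct law and is independent of $\omega$.

Suppose $(\omega,u)\in S^+$, that $g_t=G^t_\ell$ for all $t$, and that (1) holds. Then all $k$ models fail. The correct answer is $1-u_T$, every $\theta^t$ answers $u_T$, and the first rollout is exactly $u$. An answer-only decoder therefore follows its blank run and errs. When $k=1$, so does an arbitrary decoder. Adding the errors on blank prompts gives
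$$\operatorname{err}(F)\ge\frac1d\sum_{\ell=1}^d\Big((1-\lambda)p^-+\frac\lambda{m^k}\,\mathbb E_{\omega,u}[\mathbf 1_{S^+}\psi_\ell]\Big).\tag{2}$$

**Most blocks stay hidden.** Call block $\ell$ *hidden* if both of the following hold:

1. No query in block $\ell$ has $G^\star_\ell$ among its $g_t$.
2. Each $g\in[m]$ occurs in at most $B/(4k)$ training prompts of block $\ell$.

The training prompts are independent of the homes. Until the first condition is violated, queries in block $\ell$ return only their masks. Each query makes at most $k$ guesses at one home. By Lemma 11, the first condition fails with probability at most $2kq/(dm)\le1/8$, averaged over $\ell$.

Each count in the second condition is binomial with mean at most $n\lambda k/(dm)\le B/(24k)$. So that condition fails with probability at most $m2^{-B/(4k)}\le1/8$, by the assumption on $T$.

**Conclusion.** Fix $\ell$. Condition on the learner's coins, the training prompts, all homes, and the secrets of the other blocks. These determine whether $\ell$ is hidden and, if it is, they determine $F$. Entries $Z_{\ell,g,i}$ not displayed in the training prompts remain uniform.

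If $\ell$ is hidden, then for any $(\omega,u)\in S^+$ there are at least $3B/4$ indices $i$ at which none of the secret entries in (1) was displayed. At each such index, (1) holds with probability at least $1-k/(2k)=1/2$. Hence $\psi_\ell$ has conditional mean at least $3/8$.

Since $\lambda\le1/4$, the $\ell$-th term of (2) then has conditional mean at least $\frac38\lambda m^{-k}(p^++p^-)$. Averaged over $\ell$, the probability that $\ell$ is hidden and $p^++p^-\ge\sigma$ is at least $1/4$. Thus
$$\mathbb E\operatorname{err}(F)\ge\tfrac3{32}\,\sigma\lambda m^{-k}.$$
Substituting $m\le17kq/d$, $B\ge T/(8k)$ and $\sigma\ge\eta/(4k)$ gives the bound. ∎

### B.2 Consequences for One Model: Proof of Corollary 3 and Proposition 4

**Corollary 3.** Use the class above with $k=1$ and $q=c'd/\varepsilon$ for a small constant $c'$. Let the reference return the teacher's chain with probability $1/C_{\rm seq}$, and $u\oplus(0,\dots,0,1,1)$ otherwise. No model generates the latter string, because position $T-1$ of a raw chain is always padding.

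A reference sample and its reported probability can therefore be simulated by making a query with probability $1/C_{\rm seq}$. A learner with $qC_{\rm seq}$ samples becomes one with at most $q$ expected queries. By Theorem 2 its expected error exceeds $\varepsilon$. ∎

**Proposition 4.** Let $\phi:\{0,1\}^B\to\{0,1\}^B$ be one-way. Let $d$ be any fixed polynomial in $B$, and put $m=B^{\lceil1/\alpha\rceil}$, $\varepsilon=1/(4m)$ and $T=2B+3$.

Registers are $(G_\ell,z_\ell)\in[m]\times\{0,1\}^B$, and masks are zero. On prompt $(\ell,g,w)$, the program passes if $G_\ell\ne g$. Otherwise it reads $z_\ell$ and passes exactly when $\phi(z_\ell)=w$. Then $\log|\Pi|=O(dB)=O(d\varepsilon^{-\alpha})$.

NTP is efficient. If some demonstration in a block starts with $1$, copy the register from it. Otherwise choose a home absent from that block's demonstrations, which exists by realizability.

Draw the teacher uniformly, put $w_\ell=\phi(z_\ell^\star)$, and let $\rho$ be uniform on the prompts $(\ell,g,w_\ell)$. Suppose the learner in the statement exists, and choose $\ell$ uniformly.

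Each block of its output with $\phi(z_\ell)\ne w_\ell$ contributes $1/(dm)$ to the error. So $\phi(z_\ell)=w_\ell$ with probability at least $3/4$. It makes at most $dm/8$ queries, so by Lemma 11 it queries the teacher's home in block $\ell$ with probability at most $1/4$.

To invert $\phi$, plant the challenge as $w_\ell$, generate the other blocks, and answer every query in block $\ell$ with zeros. The simulation is exact unless that home is queried. It finds a preimage with probability at least $1/2$, a contradiction. ∎

### B.3 Upper Bounds for Decoders: Proof of Theorems 5 and 6(b)

Let $N=O(\log(1/\varepsilon))$ be the size of an AutoTune ensemble with error $\varepsilon/2$. Choose $s'=\widetilde O(d/\varepsilon)$ with $\gamma(s')\le\varepsilon/2$. We divide $\delta$ equally among the high-probability events used below, which affects only logarithms.

**Theorem 5.** In Step 1 use $s$ prompts, where $\gamma(s)\le\eta/(2N)$. In Step 2 use $s'$ prompts. The teacher satisfies the constraints of Step 3, so $\pi^2$ exists.

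Apply Lemma 10 with $f=\pi^\star_{1:T}$. Each of $\pi^1,\pi^2$ departs from the teacher's chain with probability at most $\gamma(s)$. The cost is thus at most $2+2\gamma(s)N\le2+\eta$.

Now condition on $\pi^1$. Apply Lemma 10 to the fresh prompts, taking $f=\pi^1_{1:T}$ and letting $R$ be the set where $\pi^1$ is rejected. The set $\{x\in R:\pi^2_{1:T}(x)=\pi^1_{1:T}(x)\}$ contains no fresh prompt, so it has mass at most $\varepsilon/2$. Every other error of the decoder is an error of the ensemble. ∎

**Theorem 6(b).** Put $1/\beta=\min\{\varepsilon^{-1/k},T^{1/(k-1)}\}$, and choose $s$ with $\gamma(s)\le\min\{\beta/2,\eta/(kN)\}$. We train $\pi^1,\dots,\pi^k$, all reproducing one common set of $s$ random demonstrations. Let $R_j$ be the set where $\pi^1,\dots,\pi^j$ are all rejected.

Require in addition that $\pi^1$ be accepted on $s'$ fresh prompts. Lemma 10 gives $\rho(R_1)\le\frac12\min\{\beta,T\varepsilon\}$.

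To train $\pi^{j+1}$, draw $s'$ fresh prompts and query the first $s$ that lie in $R_j$, or all of those in $R_j$ if there are fewer. Require $\pi^{j+1}$ to reproduce these demonstrations too. We claim that
$$\rho(R_{j+1})\le\max\{\beta\rho(R_j),\ \varepsilon/2\}.$$
Assume $\rho(R_j)>0$, and extend the batch to an infinite i.i.d. sequence. Apply Lemma 10 with $f=\pi^\star_{1:T}$ twice: under $\rho(\cdot\mid R_j)$ to the first $s$ terms lying in $R_j$, and under $\rho$ with $R=R_j$ to the first $s'$ terms. The model $\pi^{j+1}$ meets the condition of at least one application, which proves the claim.

Since $\min\{\beta,T\varepsilon\}\beta^{k-1}\le\varepsilon$, we get $\rho(R_k)\le\varepsilon/2$. The decoder returns the common answer of the $k$ models if they are unanimous, and otherwise uses the ensemble. Its error is at most $\varepsilon$, and its cost is at most $k+k\gamma(s)N\le k+\eta$. Apart from AutoTune, training uses at most $ks$ queries and $s+ks'$ prompts. ∎

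### B.4 Lower Bound for Token-Level Votes: Proof of Theorem 7

**The class.** Consider the $a$-ary tree whose non-root nodes are the words in $[a]^j$, for $1\le j\le r$. Order the nodes in preorder, and number the $W=a^r$ leaves from left to right. A node at depth $j$ has a *password* in $[\Delta_j]$, where $\Delta_j=a^{r-j+1}$ is the number of leaves below its parent.

For $j\in[r]$ and $\ell\in[a]$, register $(j,\ell)$ stores the passwords of the nodes $(w,\ell)$, $w\in[a]^{j-1}$, in preorder. One further register stores a key $z\in[2]^B$, with $B=\lfloor T/4\rfloor$. We allow arbitrary words in the registers, and call an entry *undefined* if it is missing or out of range. Masks are zero.

A *group* is a pair $g=(v,h)$, where $v$ is a leaf with ancestors $v^1,\dots,v^r=v$, and $h\in\prod_j[\Delta_j]$. The number of groups is
$$m=a^r\prod_{j=1}^r\Delta_j=a^{r(r+3)/2}.$$
There is one blank prompt, which passes at once. The other prompts are $(g,i,b)$ with $i\in[B]$ and $b\in[2]$. Their program is as follows, where reading proceeds in preorder and skips entries already established.

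1. Read all passwords up to and including the first leaf.
2. For $j=1,\dots,r$, test whether the password of $v^j$ is $h_j$. If it is not, pass. If it is, read all passwords up to $v^j$.
3. If $v$ is not the last leaf, read all passwords up to and including the next leaf, and pass. Otherwise read $z$, and pass exactly when $z_i=b$.

The test in Step 2 is a prefix test. Indeed, if $v^j=(w,\ell)$, the earlier entries of its register belong to nodes $(w',\ell)$ with $w'<w$. These precede the parent $w$ in preorder, so they are already established.

The program makes at most $\sum_ja^j\Delta_j+r+2B=ra^{r+1}+r+2B\le T-2$ tests. By Lemma 12, the dimension is at most $ar+1$, and the learner's vote equals some model $\pi_\theta$.

**Every model has a home.** We claim that for every $\theta$ there is a group on which $\pi_\theta$ either always fails, or passes exactly when $z_i=b$ for a fixed $z\in[2]^B$.

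If all passwords are defined, take the last leaf together with its ancestors' passwords. The program then reaches the key. Otherwise let $v^\circ$ be the first node with an undefined password. If $v^\circ$ is no later than the first leaf, Step 1 fails on every group. If it is later, take the last leaf before $v^\circ$, together with its ancestors' passwords. On that group Step 3 reaches $v^\circ$ and fails.

**The instance.** Draw all passwords, and a secret $Z_g\in[2]^B$ for each group, independently and uniformly. Let $g^\star$ be the last leaf with its true passwords. The teacher holds these passwords and the key $Z_{g^\star}$.

With probability $\lambda=\min\{1,mB/(12n)\}$, a prompt is $(g,i,Z_{g,i})$ with $g,i$ uniform. Otherwise it is blank. The teacher passes on the whole support, and the prompts are independent of the passwords.

**The learner rarely reaches the key.** We track a leaf number $\tau$, initially $1$. Call the nodes up to and including leaf $\tau$ *open*. While the teacher answers a query, update $\tau$ as follows.

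- A test in Step 2 at a node that is not open is a *guess*. If it succeeds, move $\tau$ to that node's leftmost leaf.
- If Step 3 is reached at a leaf numbered $t<W$, replace $\tau$ by $\max\{\tau,t+1\}$.

The teacher reads only open passwords, and reads the key only when $\tau=W$. When a guess is made at depth $j$, the parent is open or is the root. A success therefore increases $\tau$ by less than $\Delta_j$. Step 3 increases $\tau$ by at most one, since its leaf is already open.

Fix a node $v$ at depth $j$, and condition on all randomness except its password. Until $v$ opens, the interaction depends on this password only through the guesses at $v$. If there are $M_v$ such guesses, Lemma 11 bounds the chance of a success by $2\mathbb E[M_v]/\Delta_j$. Each query makes at most $r$ guesses. Hence a learner with $q$ expected queries ends with
$$\mathbb E[\tau-1]\le q+2\sum_v\mathbb E[M_v]\le(2r+1)q.$$
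For $q\le W/(24r)$, Markov's inequality gives $\Pr(\tau=W)\le1/4$.

**Conclusion.** Each group receives at most $B/12$ training prompts in expectation. The probability that some group receives more than $B/2$ is at most $m2^{-B/2}\le1/4$, by the assumption on $T$. So with probability at least $1/2$, we have $\tau<W$ and at least half of every secret is unseen.

This event is determined by the learner's coins, the training prompts and the passwords. On the event, so is the learner's output. Given these variables, the unseen secret entries are uniform. The output therefore fails on at least a quarter of its home group in conditional expectation. Its expected error is at least
$$\frac{\lambda}{8m}=\frac18\min\Big\{\frac1m,\frac B{12n}\Big\}.\qquad∎$$

### B.5 Upper Bound for Token-Level Votes: Proof of Theorem 8 and Corollary 9

Let $x_1,\dots,x_n$ be the training prompts, with $n\ge2$, and write $y_i^\star=\pi^\star_{1:T}(x_i)$. Put
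$$D=\big\lceil d\log_2(nT|\Sigma|^2)+\ln(4n/\delta)\big\rceil+1.$$
By Lemma 10, for any labels $y_1,\dots,y_n\in\Sigma^T$ there are at most $2^{D-1}$ *disagreement sets* $\{i:\pi_{1:T}(x_i)\ne y_i\}$ with $\pi\in\Pi$.

Let $r$ be the least positive integer with $D^{r(r+1)/2}>n$. Then $D^{r(r-1)/2}\le n$, and so
$$D^{r-1}\le\min\big\{n,\ \exp\sqrt{2\ln D\,\ln n}\big\}.\tag{3}$$

**Maintaining guessed chains.** The next procedure keeps a label $y_i$ for each $i\in I$. It accepts *complaints*, which are indices with $y_i\ne y_i^\star$.

> **Algorithm 2: Label$(I,j)$**, for $|I|<D^{j(j+1)/2}$
> 1. If $I$ is empty, do nothing. This is always so when $j=0$.
> 2. Query $4D^{j+1}$ independent uniform indices of $I$. Let $\hat\pi$ be the NTP fit.
> 3. Let $\mathcal H$ consist of the sets $\{i\in I:\pi_{1:T}(x_i)\ne\hat\pi_{1:T}(x_i)\}$, $\pi\in\Pi$, that have size at most $|I|/(2D^j)$.
> 4. Let $U$ contain the indices lying in more than half the sets of $\mathcal H$. Label $I\setminus U$ with the chains of $\hat\pi$. Label $U$ by a fresh call to Label$(U,j-1)$.
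> 5. Forward complaints in $U$ to that call. On a complaint $i\notin U$, delete from $\mathcal H$ all sets not containing $i$. Abort the algorithm if $\mathcal H$ is empty, and otherwise return to Step 4.

By counting, $|U|\le|I|/D^j<D^{j(j-1)/2}$, so the recursive call is valid. Each complaint that a call handles itself removes at least half of $\mathcal H$. Without aborting, a call thus handles at most $D-1$ complaints and starts at most $D$ children.

Start with Label$([n],r)$. There are at most $D^{r-j}$ calls with second argument $j$. Together the calls make at most $4rD^{r+1}$ queries. Without aborting, they receive at most $\sum_{j=1}^rD^{r-j}(D-1)=D^r-1$ complaints.

To bound the chance of aborting, consider one call and put $E^\star=\{i\in I:\hat\pi_{1:T}(x_i)\ne y_i^\star\}$. This is the restriction to $I$ of a disagreement set for the teacher's labels, and it contains no index sampled in Step 2. By a union bound, its size exceeds $|I|/(2D^j)$ with probability at most $2^De^{-2D}\le e^{-D}$. Otherwise $E^\star\in\mathcal H$, as witnessed by $\pi=\pi^\star$, and no complaint deletes it. By (3) there are at most $2D^{r-1}\le2n$ calls with $j\ge1$. The algorithm aborts with probability at most $2ne^{-D}\le\delta/2$.

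**Fitting the guesses.** Let $N=\lceil9\ln n\rceil$.

> **Algorithm 3: FitVote**
> 1. If the verifier rejects the last token of some label $y_i$, complain about $i$ and restart.
> 2. Give each index weight one. For $t=1,\dots,N$:
>    - Choose $4D$ indices meeting every disagreement set for the current labels that has more than a quarter of the total weight. Query them.
>    - If a demonstration differs from its label, complain about it and restart.
>    - Otherwise let $\pi^t$ be the NTP fit to these $4D$ demonstrations. Double the weight of each $i$ with $\pi^t_{1:T}(x_i)\ne y_i$.
> 3. Return the token-level vote of $\pi^1,\dots,\pi^N$.

A restart keeps the state of Label. The required indices exist, because $4D$ draws in proportion to the weights miss some such set with probability at most $2^De^{-D}<1$.

There are at most $D^r$ passes, each making at most $4DN$ queries. The total number of queries is therefore at most $4(r+N)D^{r+1}$. By (3) and $r=O(\log n)$, this is the bound in Theorem 8.

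**Accuracy on the training prompts.** In the final pass, each $\pi^t$ agrees with the labels on its chosen indices. Its disagreement set therefore has at most a quarter of the weight, and the final total weight is at most $n(5/4)^N$. An index on which half or more of the models disagree would have weight at least $2^{N/2}>n(5/4)^N$, which is impossible.

So a strict majority of the models generates $y_i$ on $x_i$. By induction on the position, their token-level vote generates $y_i$ too. Step 1 ensures that all these answers are accepted.

**Generalization.** For the fixed teacher, the output is a fixed function of a sequence of $K=4DN$ training prompts. Consider any one of the $n^K$ index sequences. The probability that its vote has error above $\varepsilon$, yet is accepted on all the other training prompts, is at most $e^{-\varepsilon(n-K)}$. The union bound is at most $\delta/2$ once
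$$n\ge K+\frac{K\ln n+\ln(2/\delta)}\varepsilon,$$
which holds for some $n=\widetilde O(d/\varepsilon)$. This proves Theorem 8. ∎

**Corollary 9.** Apply Theorem 8 with error and failure probability both $\varepsilon/2$. Then $\ln D=(1+o(1))\ln d$ and $\ln n=(1+o(1))\ln(1/\varepsilon)$. The factor $D^2\log n$ contributes a lower-order term to the exponent, which gives the upper bound.

For the lower bound, put $t=\sqrt{2\ln(1/\varepsilon)/\ln d}$, which tends to infinity. Take $r=\lfloor t\rfloor-3$ and $a=\lfloor(d-1)/r\rfloor$. Then $ar+1\le d$, $\ln a=(1-o(1))\ln d$, and $ra^{r+1}=\varepsilon^{-o(1)}=o(T)$. Also,
$$a^{r(r+3)/2}\le d^{(t^2-3t)/2}=o(1/\varepsilon)\qquad\text{and}\qquad T/n=\omega(\varepsilon).$$
Theorem 7 shows that expected error $\varepsilon$ requires more than $a^r/(24r)=\exp((1-o(1))\,t\ln d)$ queries, as claimed. ∎

## Appendix C: Proofs for Supporting Lemmas

**Proof of Lemma 10.** Natarajan's (1989) lemma says that $\Pi$ has at most $(M|\Sigma|^2)^d$ behaviors on $M$ inputs. Whether $\pi_{1:T}(x)=f(x)$ depends only on the values of $\pi$ at the $T$ inputs $(x,f(x)_{1:t-1})$. This gives the stated count. The answer $\pi_T(x)$ is determined by the values at a fixed set of at most $|\Sigma|^T$ inputs. So the rejection sets induce at most $(s|\Sigma|^{T+2})^d$ subsets of $s$ prompts.

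Now use the bound of Blumer et al. (1989). If a family induces at most $\Gamma$ subsets of any $2s$ points and $\gamma s\ge8$, then some member of mass above $\gamma$ avoids $s$ i.i.d. samples with probability at most $2\Gamma\,2^{-\gamma s/2}$. Substituting the two counts completes the proof. ∎

**Proof of Lemma 11.** Fix all other randomness. Suppose the procedure tries $h\le\Delta$ distinct values when every guess is declared wrong. It succeeds with probability $h/\Delta$. Its $t$-th distinct value is tried with probability $1-(t-1)/\Delta$. Hence $\mathbb E[M]\ge h-h(h-1)/(2\Delta)\ge h/2$. Averaging over the fixed randomness gives the claim. ∎

**Proof of Lemma 12.** On each input, the next token is either independent of $\theta$ or is one fixed test XOR a fixed bit. In a shattered set of $d+1$ inputs, two would test the same register, say with words $w$ and $w'$. If one word is a prefix of the other, the longer test cannot succeed while the shorter fails. Otherwise the two tests cannot both succeed. In either case the pair is not shattered.

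For closure, take parameters $\theta^1,\dots,\theta^N$ and a register $\ell$. Consider the words that are prefixes of more than half of $\theta^1_\ell,\dots,\theta^N_\ell$. Any two of them are prefixes of a common word, so they are exactly the prefixes of a single word $\bar\theta_\ell$. Ties go to $0$, so the vote answers every test as $\bar\theta$ does. It therefore equals $\pi_{\bar\theta}$. ∎
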